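# Exact Bracket Counting Is the Limit of Cross-Entropy Training in Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear recurrent cell counts brackets exactly only if its weights satisfy two equations, and trained cells have been observed to miss them. We ask whether training is heading for the wrong solution or is only slow. We study linear RNNs of width $d$, with an unconstrained recurrent matrix and a threshold readout, trained with cross-entropy to classify the bracket sequences of length at most $N$. We prove that if $d<N$, every run whose loss tends to zero converges to an exact counter and eventually classifies each sequence correctly, however long it is. No assumption is made on the initialisation, and the statement is false for every $d\ge N$. For a single cell we find the exact speed: after training time $t$, the shortest misclassified sequence has length $(C_N+o(1))\sqrt{\log t}$, with $C_N=\Theta(N)$. We also prove that late weight decay removes the restriction on width, and that freezing one parameter makes the training time of a single cell polynomial.

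## 1 Introduction

Recurrent Neural Networks (RNNs) with unbounded activations can represent counters (Weiss et al., 2018), yet trained RNNs lose count on long inputs (El-Naggar et al., 2022). El-Naggar et al. (2023a) isolated this problem in a single linear cell. They proved that the cell counts exactly if and only if its recurrent weight is $U=1$ and its increments satisfy $a/b=-1$. Their trained cells missed these *indicator conditions*, but by less when the training sequences were longer.

It is not evident that training should approach the conditions at all. They define a set of measure zero, whereas finitely many class labels impose only inequalities, which hold on an open set.

Our goals are to find a) where training leads, and b) how fast it gets there. We prove that:

a) when the width is below the training length, every run that fits the data converges to an exact counter;

b) a single cell needs training time $\exp(\Theta(n^2/N^2))$ to be correct up to a large length $n$;

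c) the condition on the width is sharp; and

d) two simple changes to training remove the width condition and the exponential cost, respectively.

## 2 Related Work

El-Naggar et al. (2023b) extended the indicator conditions to a ReLU cell, and again found that training misses them. Lan et al. (2024) reported that a correct LSTM for $a^nb^n$ is not an optimum of the usual objectives. These findings about training are empirical.

The closest theory of extrapolation concerns regression, where the data reveal the target's real-valued outputs. Hardt et al. (2018) learn stable linear systems under a condition on their poles. Cohen-Karlik et al. (2022, 2023) prove extrapolation of wide linear RNNs with symmetric recurrent matrices and balanced initialisation. Kamber and Parhi (2026) show that the global minima of wide linear RNNs can differ arbitrarily beyond the training length. Our last step, through the Cayley–Hamilton theorem, is standard in this area.

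For classification, gradient methods maximise the margin of linear predictors at a logarithmic rate (Soudry et al., 2018). In homogeneous and related networks they reach first-order stationary points of a margin problem (Lyu and Li, 2020; Kunin et al., 2023). Katzhendler et al. (2026) obtain such a characterisation for linear RNNs. They assume that the loss vanishes, that the parameters converge in direction, and that each margin has an integer effective degree. We keep only the first assumption and, for counting, identify the limiting function on sequences of all lengths.

We borrow the smoothed normalised margin from Lyu and Li (2020), and use a conservation law of the kind studied by Du et al. (2018). The main new ingredients are a feedback direction that improves every non-optimal classifier that fits the data, and a bound on the growth of the recurrent matrix.

## 3 Counting Behaviour in the Limit of Training

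**Definition 1** (Bracket Difference). A sequence $x$ of length $n$ is written $s_1\dots s_n$, with $s_i=1$ for '(' and $s_i=-1$ for ')'. Its bracket difference is $f(x)=\sum_i s_i$. Its class is *positive*, *balanced* or *negative*, according to the sign of $f(x)$.

**Definition 2** (Linear Recurrent Network). A network of width $d$ has weights $\psi=(a,b,c,w,U)$, with $a,b,c\in\mathbb R^d$, $w\in\mathbb R$ and $U\in\mathbb R^{d\times d}$. Starting from $h_0=0$, it computes $h_i=Uh_{i-1}+a$ on '(' and $h_i=Uh_{i-1}+b$ on ')'. The logits of the three classes are
$$(y,\ \theta,\ -y),\qquad y(x)=c^\top h_n,\qquad \theta=w^2 .$$
Its *failure length* is the least length of a sequence whose true class does not have the strictly largest logit.

The network thus accepts $x$ as balanced when $|y(x)|<\theta$. The task is the ternary task of El-Naggar et al. (2023a). Our output layer differs from their unrestricted softmax layer: it has one readout vector, and its threshold is kept non-negative by squaring, as in ordinal classifiers (Vargas et al., 2020).

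**Definition 3** (Successful Run). Fix $N\ge2$. Let $L$ be the softmax cross-entropy, summed over all non-empty sequences of length at most $N$. A *run* is a solution of $d\psi/dt=-\nabla L$. It is *successful* if $L<\log2$ at some time.

Every run whose loss tends to zero is successful. For all $d$ and $N$, the initial weights of successful runs form a non-empty open set.

**Theorem 1** (Convergence to Exact Counting). *Let $d<N$. In every successful run, $L\to0$ and $\theta\sim\log t$. For every sequence $x$, of any length, and every $\varepsilon>0$,*
$$\frac{y(x)}{2\theta}=f(x)+O\big((\log t)^{-1+\varepsilon}\big).$$
*In particular, the failure length tends to infinity.*

**Proof.** Parts 1–4 hold at every width. Norms are Euclidean or Frobenius, and $\hat c=c/|c|$. Constants, written $C$ or implied by $\lesssim$ and $\asymp$, may depend on $N$, $d$ and the run, but not on time.

**Part 1: Margins.** Make the orthogonal change of variables $u=(a-b)/\sqrt2$, $v=(a+b)/\sqrt2$. Then
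$$y(x)=\sum_{j=0}^{n-1}k_js_{n-j}+\beta_n,\qquad k_j=\frac{c^\top U^ju}{\sqrt2},\qquad \beta_n=\sum_{j=0}^{n-1}\frac{c^\top U^jv}{\sqrt2}.$$
The loss is a convex function of
$$X=(k_0,\dots,k_{N-1},\beta_1,\dots,\beta_N,\theta).$$
Let $X_*$ be the exact counter with all $k_j=2$, all $\beta_n=0$ and $\theta=1$.

A *margin* is the true logit of a training sequence minus one of its other logits. It is linear in $X$. Let $q=q(X)$ be the least margin. Expanding $e^L$ as a product over sequences gives
$$e^L-1=\sum_Ie^{-\ell_I(X)},$$
where $\ell_I$ ranges over the non-empty sums of margins that use at most one margin per sequence.

Put $\Lambda=-\log(e^L-1)$ and $P=\langle\nabla_X\Lambda,X\rangle$. Then $L<\log2$ means $\Lambda>0$, and this implies $q=\min_I\ell_I>0$. The gradient $\nabla_X\Lambda$ is a convex combination of the $\ell_I$, and $P-\Lambda$ is the entropy of its coefficients. Hence, when $\Lambda>0$,
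$$\Lambda\le q\le P\le\Lambda+C,\qquad \langle\nabla_X\Lambda,\tilde X\rangle\ge q(\tilde X)\ \text{ whenever }q(\tilde X)\ge0. \tag{1}$$

**Part 2: Consequences of fitting the data.** Suppose $\Lambda>0$. Let $A$ be the maximum of $|y|$ over balanced training sequences, and $B$ the minimum of $\operatorname{sign}(f)\,y$ over unbalanced ones. Then $q=\min(\theta-A,B-\theta)$. Put
$$G=B-A\ge2q,\qquad D=k_0-G,\qquad\delta=k_0-2q .$$
We claim that, for $1\le n\le N$,
$$\sum_{j=1}^{n-1}|k_j-k_{j-1}|+|\beta_n|+|\beta_{n-1}|\le D. \tag{2}$$

For $n=1$ this follows from $B\le k_0-|\beta_1|$. For $n\ge2$, let $n_0$ and $n_1$ be the even and the odd member of $\{n-1,n\}$. Let $m$ be the median of the first $n_1$ coefficients $k_j$. It is also a median of the first $n_0$. Write $S_l=\sum_{j<l}|k_j-m|$.

At length $n_0$, place opening brackets on the larger half of the coefficients. At length $n_1$, place them on the smallest $(n_1+1)/2$. These two sequences, together with the sequences obtained by swapping all brackets, give
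$$A\ge S_{n_0}+|\beta_{n_0}|,\qquad B\le m-S_{n_1}-|\beta_{n_1}|.$$
Therefore
$$S_n+S_{n-1}+|\beta_n|+|\beta_{n-1}|\le m-G. \tag{3}$$
The triangle inequality gives $\sum_{j=1}^{n-1}|k_j-k_{j-1}|\le S_n+S_{n-1}-|k_0-m|$, and (2) follows.

Since $q\le\theta\le k_0-q$, we also obtain
$$0\le D\le\delta,\qquad 0\le\theta-q\le\delta,\qquad |X-qX_*|\lesssim\delta. \tag{4}$$

Let $\phi$ be the weight vector with its $U$-component set to zero. Put
$$\rho=|\phi|^2,\qquad R=1+|U|^2,\qquad\kappa=1+4\sqrt2,\qquad\Delta=\rho-\kappa\Lambda .$$
As $\rho=|c-u|^2+|v|^2+2\sqrt2k_0+\theta$, we have
$$\Delta=|c-u|^2+|v|^2+2\sqrt2\,\delta+(\theta-q)+\kappa(q-\Lambda). \tag{5}$$
All terms are non-negative, so $\Lambda/\rho\le1/\kappa$, whatever $U$ is.

**Part 3: A feedback direction.** Since $X$ is homogeneous of degree two in $\phi$, we have $\langle\phi,\nabla\Lambda\rangle=2P$. Thus
$$\Gamma=\nabla\Lambda-(2P/\rho)\,\phi$$
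is the part of the gradient orthogonal to $\phi$. Suppose that $q\gtrsim\rho$, that $v$ is bounded and that $\rho$ is large. We construct a direction $Z$ with
$$\langle\Gamma,Z\rangle\ge\delta/C-C,\qquad |Z|^2\lesssim1+|U^\top\hat c|^2+\delta^2/\rho. \tag{6}$$

Let $m$ be the median used above for $n=N$. By (3), $m\ge G$ and $2|k_0-m|\le m$. Hence $2q\le m\le2k_0$. With $\tilde\theta$ to be chosen, set $Z_c=Z_u=0$ and
$$Z_U=\frac{u\,c^\top(I-U)}{\sqrt2\,m},\qquad Z_v=-\frac{\beta_1u}{m},\qquad Z_w=\frac{\tilde\theta-\theta}{2w}.$$
This feeds the network's own counting error back into its state. In terms of transfer functions, it is a variant of Newton's iteration for a reciprocal (Schulz, 1933).

Let $y_i$ be the output after $i$ tokens, and let $\xi_i=y_i-y_{i-1}-k_0s_i$. By (2), $|\xi_i|\le D$ on training sequences. Since $c^\top Uh_{i-1}=y_i-k_0s_i-\beta_1$, the first-order perturbation injected at step $i$ is
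$$Z_Uh_{i-1}+Z_v/\sqrt2=-\xi_i\,u/(\sqrt2\,m).$$
Let $\tilde X$ be $X$ plus its derivative along $Z$. Its threshold is $\tilde\theta$. Because $\sum_i\xi_i=y-k_0f$, its output is
$$\tilde y=y-\frac1m\sum_{j<n}k_j\xi_{n-j}=k_0f-\frac1m\sum_{j<n}(k_j-m)\,\xi_{n-j}.$$
By (3), there are $\alpha_0,\alpha_1\ge0$ that bound $|\tilde y-k_0f|$ on even and odd training lengths respectively, with
$$\alpha_0+\alpha_1\le D(1-G/m). \tag{7}$$
So balanced sequences have $|\tilde y|\le\alpha_0$. Unbalanced ones have $\operatorname{sign}(f)\,\tilde y\ge k_0-\alpha_1$, where for even lengths we use $2k_0-\alpha_0\ge k_0$.

Choose $\tilde\theta=(k_0-\alpha_1+\alpha_0)/2$, which lies in $[G/2,\,G/2+D]$. Put $\delta_1=D+G/2-q\in[\delta/2,\delta]$. Then $-\delta\le\tilde\theta-\theta\le\delta_1$, and
$$q(\tilde X)-q\ \ge\ \frac G2-q+\frac{DG}{2m}\ \ge\ \frac{G}{4k_0}\,\delta_1\ \ge\ \sqrt2\,\frac q\rho\,\delta_1 .$$
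The last step uses $G\ge2q$ and $\rho\ge2\sqrt2k_0$. Also $|Z_v|+|Z_w|\lesssim\delta/\sqrt\rho$ and $|Z_U|\lesssim1+|U^\top\hat c|$. By (1),
$$\begin{aligned}\langle\Gamma,Z\rangle&\ge q(\tilde X)-P-\frac P\rho(\tilde\theta-\theta)-\frac{2P}\rho\,v^\top Z_v\\&\ge(\sqrt2-1)\frac q\rho\,\delta_1-C-\frac{C\delta}{\sqrt\rho}.\end{aligned}$$
This proves (6).

**Part 4: The normalised margin becomes maximal.** A run exists for all $t$, since $\int|d\psi/dt|^2dt\le L(0)$. Start the clock when $\Lambda>0$. We have $-\nabla L=\nabla\Lambda/(1+e^\Lambda)$. Define $d\tau=dt/(1+e^\Lambda)$, and let a prime denote $d/d\tau$. Then $\psi'=\nabla\Lambda$, and
$$\rho'=4P,\qquad\Lambda'=\frac{4P^2}\rho+|\Gamma|^2,\qquad\Big(\frac\Lambda\rho\Big)'\ge\frac{|\Gamma|^2}\rho. \tag{8}$$
As $P\le\rho/\kappa+C$, the quantities $\rho$, $\Lambda$ and $t$ are bounded on bounded $\tau$-intervals. Hence $\tau\to\infty$.

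By (8), $\Lambda/\rho$ increases to some $\gamma\in(0,1/\kappa]$. It follows that $q\gtrsim\rho$, that $\rho\to\infty$ with $\rho'/\rho\to4\gamma$, and that $\int^\infty|\Gamma|^2/\rho\,d\tau<\infty$. Since $U'$ is a component of $\Gamma$ and $\int^\tau\rho\lesssim\rho(\tau)$, the Cauchy–Schwarz inequality gives
$$|U(\tau)-U(\tau_0)|^2\lesssim\rho(\tau)\int_{\tau_0}^\infty|\Gamma|^2/\rho .$$
Taking $\tau_0$ large shows that $R=o(\rho)$.

We now use two symmetries. First, swapping the brackets shows that $L(k,s\beta,\theta)$ is even in $s$. It is also convex, so its derivative at $s=1$ is non-negative. That derivative is $\langle v,\nabla_vL\rangle$, so $|v|$ is non-increasing.

Second, $L$ is invariant under changes of basis of the hidden state. So $\nabla L$ is orthogonal to the variation $(YU-UY,\,Yu,\,Yv,\,-Yc)$ of $(U,u,v,c)$, for every symmetric $Y$. This variation is the gradient of $\frac12\operatorname{tr}(YQ)$, where
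$$Q=UU^\top-U^\top U+uu^\top+vv^\top-cc^\top .$$
Hence $Q$ is constant. Now $|cc^\top-uu^\top|^2\ge\frac12|c-u|^2|c+u|^2$ and $|c+u|^2\ge4\sqrt2k_0\gtrsim\rho$. With (5), this gives
$$|c-u|\lesssim R/\sqrt\rho,\qquad \delta\le\Delta\le C\delta+C+o(R). \tag{9}$$

If $\gamma<1/\kappa$, then $\Delta\gtrsim\rho$, so eventually $\delta\gtrsim\rho$. Then (6) gives $\langle\Gamma,Z\rangle\gtrsim\rho$ and $|Z|^2\lesssim\rho$. Hence $|\Gamma|^2\gtrsim\rho$, which contradicts integrability. Therefore $\gamma=1/\kappa$ and
$$\Delta+R=o(\rho). \tag{10}$$

Finally, $\Lambda'\to\infty$ gives $t\lesssim e^\Lambda$. For each $\varepsilon>0$ we also have $t\ge\varepsilon e^{\Lambda(\tau-\varepsilon)}$ and $\Lambda(\tau-\varepsilon)/\Lambda(\tau)\to e^{-4\varepsilon/\kappa}$. Thus $\Lambda\sim\log t$.

**Part 5: The recurrent matrix grows slowly.** Estimate (10) does not yet give extrapolation, since powers of a large $U$ could amplify small errors. Assume now that $d<N$. We claim that, for each $\varepsilon>0$,
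$$|U^\top\hat c|^2\le\varepsilon R+C_\varepsilon. \tag{11}$$

Otherwise there are times tending to infinity along which $|U|\to\infty$, $U^\top/|U|\to V$ and $\hat c\to e$, with $Ve\neq0$. By (9), $\hat u\to e$ too. Since $k_j=O(\rho)$ for $j\le d$, we get $e^\top V^je=0$ for $1\le j\le d$. The Cayley–Hamilton theorem extends this to all $j\ge1$.

Thus $W=\operatorname{span}\{V^je:j\ge1\}$ is $V$-invariant and orthogonal to $e$. Let $\Pi$ be the orthogonal projection onto $W$.

The matrix $cc^\top-uu^\top$ is the symmetric part of $(c+u)(c-u)^\top$. Divide $Q$ by $|U|^2$, use (9), and pass to a subsequence. This gives $VV^\top-V^\top V=eg^\top+ge^\top$ for some vector $g$. Since $\Pi e=0$ and $V\Pi=\Pi V\Pi$,
$$0=\operatorname{tr}\Pi(VV^\top-V^\top V)=|\Pi V|^2-|\Pi V\Pi|^2=|\Pi V(I-\Pi)|^2 .$$
Hence $Ve=\Pi V(I-\Pi)e=0$, a contradiction. This proves (11).

By (6) and (9), there is a constant $C_1$ with $\langle\Gamma,Z\rangle\ge\Delta/C_1-C-o(R)$. By (6), (10) and (11), $|Z|^2\le\varepsilon R+C_\varepsilon+o(\Delta)$ for every $\varepsilon>0$. Insert these bounds into $|\Gamma|^2\ge2C_1\langle\Gamma,Z\rangle-C_1^2|Z|^2$. After renaming $\varepsilon$, we find that eventually
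$$|\Gamma|^2\ge\Delta-\varepsilon^2R-C_\varepsilon. \tag{12}$$
Since $4P/\rho\to4/\kappa<1$, (8) also gives, eventually,
$$\Delta'=\frac{4P}\rho(\rho-\kappa P)-\kappa|\Gamma|^2\le\Delta-\kappa|\Gamma|^2. \tag{13}$$
Moreover $\varepsilon R'\le\varepsilon^2R+|\Gamma|^2$. As $\kappa>2$, these three inequalities imply
$$(\Delta+\varepsilon R)'\le2\varepsilon(\Delta+\varepsilon R)+C_\varepsilon .$$
So $\Delta+R=O(e^{2\varepsilon\tau})$ for every $\varepsilon>0$. Since $\rho$ grows exponentially in $\tau$, we obtain $\Delta+R=\Lambda^{o(1)}$.

**Part 6: Longer sequences.** The sequences $k_{j+1}-k_j$ and $\beta_{j+1}-\beta_j$ satisfy the recurrence given by the characteristic polynomial of $U$. Its coefficients are at most $\Lambda^{o(1)}$ in size. By (2) and $d<N$, so are the first $d$ terms of both sequences, and hence so is every fixed term. Together with (1) and (4), this gives
$$y(x)=2\Lambda f(x)+O(\Lambda^\varepsilon),\qquad\theta=\Lambda+O(\Lambda^\varepsilon)$$
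for each fixed $x$ and $\varepsilon>0$. ∎

## 4 Failure on Long Sequences

There are two obstacles to counting: convergence is very slow, and wide networks need not converge to a counter. Both proofs use a convex function that governs the deviation
$$\bar X=X-(k_0/2)X_* .$$
Let $\mathcal I=\{I:\ell_I(X_*)=1\}$. It consists of the margins $\theta\pm y$ of balanced sequences and the margins $fy-\theta$ of sequences with $|f|=1$. All other forms have $\ell_I(X_*)\ge2$. Define
$$F(X)=2\sqrt2k_0+\theta+\kappa\log\sum_{I\in\mathcal I}e^{-\ell_I(X)}.$$
Adding a multiple of $X_*$ does not change $F$, so $F(X)=F(\bar X)$.

**Lemma 1.** *On the subspace $k_0=0$, the function $F$ is coercive and has a positive definite Hessian. If $\bar X$, $U$, $v$ and $Q$ are bounded, $q\gtrsim\rho$ and $\rho$ is large, then*
$$\kappa\psi'=2\phi_0-\nabla_\psi F+O(\rho^{-1/2}), \tag{14}$$
*where $\phi_0$ is $\phi$ with $v$ set to zero. The derivative of $\bar X$ along $\phi_0$ is then bounded. For given $N$ and $d$, the constants depend only on the assumed bounds.*

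**Proof.** For large $s$, the least margin of $X=\bar X+sX_*$ is positive and belongs to $\mathcal I$. By (4),
$$F(X)\ge2\sqrt2k_0+\theta-\kappa q\ge\delta\gtrsim|\bar X|.$$
The Hessian is $\kappa$ times a covariance matrix of the forms $\ell_I$, $I\in\mathcal I$, under positive weights. A null direction would make $F$ affine on a line, contradicting coercivity.

Under the stated bounds, the forms outside $\mathcal I$ have weight $O(e^{-\rho/C})$ in $\nabla_X\Lambda$. The gradient of $2\sqrt2k_0+\theta=2c^\top u+w^2$ is $2\phi_0+O(|c-u|)$, and $|c-u|\lesssim\rho^{-1/2}$ as in (9). This gives (14). The derivative of $X$ along $\phi_0$ is $(2k,\beta,2\theta)=k_0X_*+O(1)$. ∎

In particular, the restriction of $F$ to any subspace of $\{k_0=0\}$ has a unique minimiser, and satisfies $|\nabla F|^2\gtrsim F-\min F$ on bounded sets.

### 4.1 A Single Cell

Let $J(x)=\sum_{j<n}j\,s_{n-j}$. Summing over training sequences, put
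$$T_0(z)=\sum_{f(x)=0}2\cosh(zJ(x)),\qquad T_1(z)=\sum_{|f(x)|=1}e^{-zf(x)J(x)}.$$

**Theorem 2** (Speed of Convergence). *Let $d=1$ and $N\ge3$. The function $\Phi=(\kappa+1)\log T_0+(\kappa-1)\log T_1$ has a unique minimiser $z_N$. It is positive, and $z_N=\Theta(N^{-2})$. In every successful run,*
$$U-1\sim\frac{z_N}{2\log t},\qquad\frac ab+1=o\Big(\frac1{\log t}\Big),\qquad\text{failure length}\sim2\sqrt{\frac{\log t}{z_N}} .$$

The cell therefore violates $U=1$ at all large times, and by less when $N$ is larger. This agrees with the trend observed by El-Naggar et al. (2023a). Doubling the failure length requires raising the training time to about its fourth power.

**Proof. Part 1: The weights.** By (2), $|k_1-k_0|\le k_0$, so $U$ is bounded. Then (12) and (13) show that $\Delta$ is bounded, and hence so is $\bar X$. Put
$$p=(z,\zeta,\omega)=\big(k_0(U-1),\ \beta_1,\ \theta-k_0/2\big),\qquad Mp=\big((jz)_j,\ (n\zeta)_n,\ \omega\big).$$
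Since $U=1+z/k_0$, the difference $\bar X-Mp$ is $1/k_0$ times a polynomial in $p$ and $1/k_0$. The derivatives of $p$ with respect to the weights are $O(\rho)$. Setting $E=F(Mp)-\min_pF(Mp)$, we therefore get from (14)
$$\kappa\psi'=2\phi_0-\nabla_\psi E+O(1).$$

The derivative of $p$ along $\phi_0$ is bounded. The derivatives of $E$ in $U$, $v$ and $w$ are $k_0\,\partial_zE$, $(c/\sqrt2)\,\partial_\zeta E$ and $2w\,\partial_\omega E$. Hence $|\nabla_\psi E|^2\gtrsim\rho E$, and $E'\le C-\rho E/C$. So $E\to0$, and $p$ converges to the minimiser of $F(Mp)$.

By bracket symmetry, this minimiser has $\zeta=0$. There,
$$F(Mp)=\omega+\kappa\log\big(e^{-\omega}T_0(z)+e^{\omega}T_1(z)\big).$$
Minimising over $\omega$ leaves $\Phi(z)/2$ plus a constant. Thus $z\to z_N$ and $\zeta\to0$. The claims about the weights follow from $k_0\sim2\log t$ and $a/b=(\zeta+k_0)/(\zeta-k_0)$.

**Part 2: The constant.** Consider sequences of length $n$. Over those with $|f|=1$, the mean of $fJ$ is $(n-1)/2$ and the mean of $J^2$ is $O(n^3)$. Over balanced ones, the mean of $J^2$ is $n^2(n+1)/12$. These are the usual moments for sampling without replacement. In each of $T_0$ and $T_1$, at least half of the terms come from the greatest length present.

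Hence $-\Phi'(0)=\Theta(N)$, and $z_N>0$. Fix $K$ and let $0\le z\le K/N^2$, so that $|zJ|\le K$. Then $\Phi''(z)=O_K(N^3)$, which gives $z_N=\Omega(N^{-2})$.

On the same range, the mean of $\cosh(zJ)$ over balanced sequences is $1+O_K(1/N)$, and $J\sinh(zJ)\ge zJ^2$. So, for large $N$, the value $(\log T_0)'(K/N^2)$ is at least an absolute constant times $KN$. By convexity, $(\log T_1)'\ge-N/2$ for $z\ge0$. Taking $K$ large gives $\Phi'(K/N^2)>0$, so $z_N=O(N^{-2})$.

**Part 3: The failure length.** Uniformly over lengths $n=O(\sqrt{k_0})$,
$$y=k_0f+zJ+O(\sqrt{k_0}),\qquad\Big|J-\tfrac{n-1}2f\Big|\le\frac{n^2}4,\qquad\theta=\frac{k_0}2+O(1).$$
So eventually all sequences with $zn^2/4\le(1-\varepsilon)k_0/2$ are classified correctly. For even $n$, the sequence of $n/2$ opening brackets followed by $n/2$ closing brackets has $J=n^2/4$. It is misclassified at the first even $n$ with $zn^2/4\ge(1+\varepsilon)k_0/2$. The failure length is therefore asymptotic to $\sqrt{2k_0/z_N}$. ∎

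Theorems 1 and 2 also hold for gradient descent with a sufficiently small constant step size (Appendix A).

### 4.2 Wide Networks

**Theorem 3** (Sharpness of the Width Condition). *Let $d\ge N$. There is a non-empty open set of initial weights whose runs are successful but misclassify a fixed sequence of length $N+1$ at all times.*

**Proof.** Let $e=e_1$. Define $U_0e_1=e_1+e_2$, $U_0e_i=e_{i+1}$ for $1<i<N$, $U_0e_N=-3e_1$, and $U_0e_i=0$ for $i>N$. Then $e^\top U_0^Ne=-2$, while
$$e^\top U_0^je=1\ \ (j<N),\qquad\text{the vectors }(U_0^\top)^je\ \ (j<N)\text{ are independent}. \tag{15}$$
The variation $ge^\top$ of $U_0$ changes $e^\top U^je$ by $\sum_{i<j}e^\top U_0^ig$ to first order. So (15) implies that $U\mapsto(e^\top U^je)_{1\le j<N}$ has a surjective differential at $U_0$. It also implies that $v\mapsto(e^\top U_0^jv)_{j<N}$ is surjective.

Let $E=F-\min F$. Take $c=u=re$ with $r$ large. By surjectivity, we can choose $U=U_0+O(r^{-2})$, $v=O(1/r)$ and $w$ so that $E=0$. Start in a neighbourhood of this point so small that $E<1/\rho$, $\Lambda/\rho>1/(2\kappa)$, and $Q$ and $v$ are bounded independently of $r$. The run is successful, and the bounds on $\Lambda/\rho$, $Q$ and $v$ persist. Let $\rho_0$ be the initial value of $\rho$. The constants below do not depend on $r$.

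Fix a small $\varepsilon$. Consider the initial time interval on which $E\le1$, $|U-U_0|\le\varepsilon$ and $|\hat c-e|\le\varepsilon$. Lemma 1 applies there. The Jacobian of $\bar X$ in $(U,v,w)$ is block triangular. Its diagonal blocks are uniformly surjective at scales $\rho$, $\sqrt\rho$ and $\sqrt\rho$, and its off-diagonal block is $O(\sqrt\rho)$. Hence
$$|\nabla_\psi E|^2\gtrsim\rho\,|\nabla_{\bar X}F|^2\gtrsim\rho E .$$
Lemma 1 now gives $E'\le C/\rho-|\nabla_\psi E|^2/C$. Since $\rho'\asymp\rho$, for large $\rho_0$ we get
$$(\sqrt\rho\,E)'\le C\rho^{-1/2}-\sqrt\rho\,|\nabla_\psi E|^2/C .$$
We have $\int\rho^{-1/2}d\tau\lesssim\rho_0^{-1/2}$. Integrating gives $E\lesssim1/\rho_0$ and $\int\sqrt\rho\,|\nabla_\psi E|^2d\tau\lesssim\rho_0^{-1/2}$. By Cauchy–Schwarz, $\int|\nabla_\psi E|\,d\tau\lesssim\rho_0^{-1/2}$.

By (14), $U$ and $\hat c$ therefore move by $O(\rho_0^{-1/2})$ in total. For large $r$, the interval never ends.

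Take $x$ of length $N+1$ with $s_1=1$ and $f(x)\in\{1,2\}$. Then $y(x)/k_0$ stays close to $f(x)-3\le-1$, so $x$ is always misclassified. ∎

## 5 Changes to Training

El-Naggar et al. (2023a) ask for training methods that lead to the indicator conditions. We give one for each obstacle. The first is to switch on weight decay late in training.

**Theorem 4** (Late Weight Decay). *Take a successful run, with any $d\ge1$ and $N\ge2$. At time $t_0$, set $\lambda=L(t_0)$ and continue with the gradient flow of $L+\frac\lambda2|\psi|^2$. The failure length of any limit point of this flow tends to infinity as $t_0\to\infty$.*

**Proof.** The new objective is coercive, so limit points exist and are stationary. By (10), the objective is initially $(\kappa/2+o(1))\lambda\log(1/\lambda)$. A limit point therefore has $\Lambda\ge(1-o(1))\log(1/\lambda)$ and $|\psi|^2\le(\kappa+o(1))\log(1/\lambda)$. So (10) holds for the limit points as $t_0\to\infty$.

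Stationarity gives $\nabla\Lambda=\mu\psi$ with $\mu=2P/\rho\asymp1$. The two symmetries in Part 4 of the proof of Theorem 1 then force $v=0$ and $Q=0$, so (9) holds. The only non-zero component of $\Gamma$ is $\mu U$.

The variation $U-I$ of $U$ changes $k_j$ by $j(k_j-k_{j-1})=O(\delta)$. Hence $\mu(|U|^2-\operatorname{tr}U)=O(\delta)$, and $R\lesssim1+\delta$. Completing the square gives
$$\langle U,Z_U\rangle=\frac{\langle U^\top u,\ c-U^\top c\rangle}{\sqrt2\,m}\le\frac{|c-U^\top(c-u)|^2}{4\sqrt2\,m}\lesssim1+\frac{R^3}{\rho^2}. \tag{16}$$
So (6) gives $\delta\le C+o(R)$. Thus $\delta$ and $R$ are both bounded.

Take any subsequence along which $U\to U_0$ and $\hat c,\hat u\to e$. Then $e^\top U_0^je=1$ for $j<N$. Suppose this equality fails for some larger $j$. Then (15) holds. Indeed, a linear dependence would give the successive differences of $e^\top U_0^je$ a recurrence of order at most $N-1$, and their first $N-1$ values vanish.

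By the surjectivity derived from (15), the equation $\nabla_U\Lambda=\mu U=O(1)$ forces $\partial\Lambda/\partial k_j=O(1/\rho)$ for $1\le j<N$. By (4) and (7), $Z_U$ changes each of these $k_j$ by $O(\delta)=O(1)$. Hence $\langle U,Z_U\rangle\to0$.

The equality in (16) now gives $|U_0^\top e|^2=e^\top U_0e=1$, so $U_0^\top e=e$. Then $e^\top U_0^je=1$ for all $j$, a contradiction. Therefore $y(x)/k_0\to f(x)$ for every $x$, while $\theta/k_0\to1/2$. ∎

The second change is to stop training the threshold. Errors on balanced sequences can then no longer be hidden by raising it.

**Theorem 5** (Frozen Threshold). *Let $d=1$ and hold $\theta>0$ fixed. There is $\varepsilon_0=\varepsilon_0(N,\theta)>0$ such that every run that reaches $L<\inf L+\varepsilon_0$ has failure length $\Omega(t^{1/4})$.*

**Proof.** Let $E=L-\inf L$. It is the loss on unbalanced sequences plus, for each balanced sequence, the term
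$$\log\frac{1+2e^{-\theta}\cosh y}{1+2e^{-\theta}},$$
which is $\asymp y^2$ near zero. For small $E$, the sequences of length one force $k_0$ to be large. The balanced sequences of length two have outputs $\pm z+(1+U)\zeta$, with $z$ and $\zeta$ as in Theorem 2. So $|z|+|\zeta|\lesssim\sqrt E$.

Let $Z$ now be the variation $(1-U,\ u/k_0,\ -v)$ of $(U,u,v)$. On training sequences, the output is $k_0f+O(\sqrt E)$, and its linearisation along $Z$ is $(k_0+1)f+O(\sqrt E/k_0)$. The excess loss of the linearised output is thus at most $(e^{-1}+o(1))E$ as $E\to0$. This is at most $E/2$ if $\varepsilon_0$ is small. By convexity in $X$, $\langle-\nabla L,Z\rangle\ge E/2$.

As before, $v$ and $Q$ are bounded. So $u^2\lesssim k_0$, and $Z$ is bounded. Hence $dE/dt\le-E^2/C$, and $E=O(1/t)$. For $n\le t^{1/4}$ we get $|y-k_0f|\lesssim n^2t^{-1/2}$. This is below $\theta$ when $n\le t^{1/4}/C$, and eventually $k_0>2\theta$. All such sequences are then classified correctly. ∎

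## 6 Conclusions and Future Work

For linear RNNs narrower than the training length, exact counting is the implicit bias of cross-entropy training. Class labels on short sequences determine the limiting output on every sequence. A single cell nevertheless fails on long inputs, because its failure length grows only as the square root of the logarithm of training time.

The results assume that training fits the data, and they use the complete training set and the output layer of Definition 2. The speed in Theorem 2 may change with the parametrisation of the threshold. Natural next steps are to treat an unrestricted softmax layer, to determine how often a random initialisation is successful, and to look for a feedback direction in ReLU RNNs.

## Appendix A: Gradient Descent

Suppose the run from some initial weights is successful. We show that, for every sufficiently small $\eta>0$, the conclusions of Theorems 1 and 2 hold for the iteration $\psi\mapsto\psi-\eta\nabla L$ from the same weights. Here $t$ is $\eta$ times the number of steps.

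By (10), the flow reaches a point with $\Lambda>\rho/(2\kappa)$, $R<\rho$ and $\rho$ as large as we wish. Euler's method converges on finite time intervals, so for small $\eta$ an iterate has the same properties.

From there, consider the region where $\Lambda\ge\rho/(4\kappa)$ and $R\le\rho^2$. A step is $\psi\mapsto\psi+h\nabla\Lambda$, with $h=\eta/(1+e^\Lambda)\le e^{-\rho/(4\kappa)}$. The first two derivatives of $\Lambda$ are bounded by a polynomial in $|\psi|$. Interpolate the iterates linearly, giving each step duration $h$ in $\tau$. The resulting curve satisfies
$$\psi'=\nabla\Lambda+O(e^{-\rho/C}),\qquad dt/d\tau=(1+o(1))(1+e^\Lambda).$$

Every differential identity and inequality in the two proofs, including those for $Q$ and $|v|^2$, therefore holds up to an error $O(e^{-\rho/C})$. Since $\rho'\gtrsim\rho$, these errors have a finite integral, which is arbitrarily small when the starting value of $\rho$ is large.

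Thus $\Lambda/\rho$ can decrease only by an arbitrarily small total amount, and the Cauchy–Schwarz estimate of Part 4 gives $R\lesssim\rho$. So the curve never leaves the region. It follows that $\Lambda/\rho$ converges, that $\int|\Gamma|^2/\rho\,d\tau$ is finite, and that $Q$ and $v$ stay bounded. The remaining steps use only these facts, together with inequalities whose additive constants absorb the errors. ∎
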